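# Polylogarithmic Approximation for Replicated Labelled Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how many states are needed to approximate the synchronous composition of $m$ copies of a labelled Markov process with $n$ states. Exact symmetry reduction gives $\binom{m+n-1}{n-1}$ states. For the undiscounted distribution-based bisimulation metric, fixed $n\ge2$ and fixed error $0<\epsilon<1/2$, we show that the worst-case answer is $\Theta((\log m)^{2n-2})$. The error bound holds for words of every length. For the undiscounted state-based metric, $n\ge3$ and $\epsilon<1/2$, symmetry reduction is exactly optimal in the worst case. The worst cases are taken over processes with countable action sets.

## 1 Introduction

### 1.1 Replicated Labelled Markov Processes

Many probabilistic systems consist of identical components that receive the same input, such as devices listening to a broadcast or cells exposed to one treatment. A component can be modelled by a labelled Markov process (LMP). On every action it moves at random or blocks. In the synchronous composition all components move independently, and the system blocks as soon as one of them does. We call the composition of $m$ copies of one LMP a *replicated* LMP.

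**Example 1.1.** There are $m$ devices, each either sound or faulty, and initially all are faulty. The action $a$ broadcasts an update, which repairs each faulty device with probability $p$. The action $b$ starts a task, which blocks if some device is faulty. The system performs the word $a^kb$ with probability
$$\bigl(1-(1-p)^k\bigr)^m .$$
This depends on whether the faulty fraction $(1-p)^k$ is above or below $1/m$. Knowing the fraction up to a constant additive error is therefore not enough. A general component has more states, and its actions may split and merge such small groups arbitrarily often.

### 1.2 Related Work and Motivation

Yang, Jansen and Zhang [18] introduced a distribution-based bisimulation and a metric for LMPs, extending [8]. They proved that approximating two components within $\epsilon_1$ and $\epsilon_2$ approximates their composition within $\epsilon_1+\epsilon_2-\epsilon_1\epsilon_2$. This allows us to shrink each component, but the result is still a product. We ask whether their metric allows us to shrink the product itself: *how many states does a replicated LMP need, up to $\epsilon$-bisimilarity?*

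The standard reduction records how many copies are in each state [13]. Its size is polynomial in $m$. We know of no smaller general bound that is valid for words of unbounded length. Mean-field approximations such as [4] give additive errors on population fractions, which is too coarse for Example 1.1. Approximate minimisation of a given Markov chain is studied in [3,12] for state-based notions of distance. Replicated systems also appear in population control [5,6], where the question is whether all copies can be steered to a target.

The closest quantitative results concern approximate counting. Morris [15] counts up to $m$ in $O(\log\log m)$ bits by unbiased rounding to a geometric scale. Bounds that are tight up to constant factors in the number of bits are known for one counter [16] and for several [1]. Vector counters with Euclidean error are treated in [17].

These results do not settle our question, for two reasons. First, their counters are only incremented, whereas our population moves back and forth forever, so rounding errors could accumulate. Second, a constant factor in the number of bits leaves the exponent of the number of states undetermined.

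We use several earlier ideas. Besides Morris's scale, the upper bound replaces a distribution by a random grid point with the same mean, as in grid methods for partially observable processes [14]. It keeps sums between their rounded values, as in dependent rounding [9]. The lower bound repeats an experiment to expose small probabilities, a standard device for probabilistic automata (see [10]). It also uses random increments on many scales, as in [1]. The state-based lower bound uses the retry gadget of [6, Example 3].

Our contributions are the following.

- For every $n$-state LMP, we approximate $m$ copies within $\epsilon$ by an LMP with $O_n\bigl((\log^2m/\epsilon)^{n-1}\bigr)$ states (Sect. 3). A potential function bounds the total rounding error independently of the word.
- We prove that the exponent $2n-2$ of $\log m$ is optimal for every fixed $n\ge2$ and $0<\epsilon<1/2$ (Sect. 4). The witness is one LMP with countably many actions, of which $2n-1$ are used for each $m$. With one extra state, a fixed finite action set gives the same lower bound.
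- For $n\ge3$ and $\epsilon<1/2$, we show that the same countable-action witness needs exactly $\binom{m+n-1}{n-1}$ states in the undiscounted state-based metric (Sect. 5).

## 2 Replication and Approximate Size

Distributions are row vectors, functions on states are column vectors, and $x(I)=\sum_{i\in I}x_i$. We use elementary facts about polytopes and discrete martingales.

### 2.1 Metric and Composition

**Definition 2.1.** A *finite LMP* is a tuple $\mathcal M=(S,(P_a)_{a\in\mathcal A},\pi)$, where $S$ is finite, $\mathcal A$ is countable, each $P_a$ is a substochastic $S\times S$ matrix, and $\pi\in Dist(S)$. For a word $w$, let $P_w$ be the product of the matrices of its letters. The probability of performing $w$ is $f_{\mathcal M}(w)=\pi P_w\mathbf 1$.

All LMPs below are finite in this sense. LMPs that we compare or compose have the same actions.

**Definition 2.2.** The distance between two LMPs is
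$$D(\mathcal M,\mathcal N)=\sup_{w\in\mathcal A^*}|f_{\mathcal M}(w)-f_{\mathcal N}(w)|.$$
We write $\mathrm{size}_\epsilon(\mathcal M)$ for the least number of states of an LMP $\mathcal N$ with $D(\mathcal M,\mathcal N)\le\epsilon$.

This is the metric $d^1$ of [18], whose kernel is subdistribution bisimilarity. It dominates the discounted metrics of that paper, so our upper bound holds for those as well.

The composition $\mathcal M_1\parallel\mathcal M_2$ has states $S_1\times S_2$, matrices $P^1_a\otimes P^2_a$ and initial distribution $\pi_1\otimes\pi_2$. Thus $f_{\mathcal M_1\parallel\mathcal M_2}=f_{\mathcal M_1}f_{\mathcal M_2}$. We write $\mathcal M^m$ for the composition of $m$ copies of $\mathcal M$.

A state of $\mathcal M^m$ has a *count vector*, which lists the number of copies in each state of $\mathcal M$. For each action, the subdistribution of the next count vector depends only on the present one. If $|S|=n$, this defines the *counting LMP*. It has $\binom{m+n-1}{n-1}$ states and distance $0$ from $\mathcal M^m$.

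### 2.2 Exact Size

The following LMP is the source of our lower bounds.

**Definition 2.3.** Let $n\ge2$ and $d=n-1$. The LMP $\mathcal U_n$ has states $0,\dots,d$ and one action for every rational substochastic matrix. Its initial distribution $\pi$ is uniform on $\{1,\dots,d\}$. Given a rational $p\in(0,1)$, we name the following actions, for $1\le i\le d$:

- $a_i$ moves state $i$ to $0$ with probability $p$, and otherwise changes nothing;
- $c_i$ moves state $i$ to the distribution $\pi$, and every other state to $0$;
- $b$ moves state $0$ to the distribution $\pi$, and blocks in every other state.

For $u\in\mathbb N^d$ we write $a^u=a_1^{u_1}\cdots a_d^{u_d}$.

When no error is allowed, the counting LMP cannot be improved in general.

**Proposition 2.4.** *For $n\ge2$ and $m\ge1$, we have $\mathrm{size}_0(\mathcal U_n^m)=\binom{m+n-1}{n-1}$.*

*Proof.* Take $p=1/2$. By the multinomial theorem,
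$$f_{\mathcal U_n^m}(a^ua^vb)=\Bigl(1-\frac1d\sum_{i=1}^d2^{-u_i-v_i}\Bigr)^m=\sum_{\alpha\in\mathbb N^d,\ \|\alpha\|_1\le m}C_\alpha\,2^{-\alpha\cdot u}\,2^{-\alpha\cdot v},$$
where every $C_\alpha\ne0$. The functions $u\mapsto2^{-\alpha\cdot u}$ are linearly independent, so this matrix, indexed by $(u,v)$, has rank $\binom{m+d}{d}$. The corresponding matrix of any LMP has rank at most its number of states. The counting LMP gives the reverse inequality. ∎

At the other extreme, two states suffice for $\epsilon\ge1/2$, since a two-state LMP can give every nonempty word probability $1/2$.

## 3 Upper Bound

In this section we prove the following result.

**Theorem 3.1.** *Let $\mathcal M$ be an LMP with $n\ge2$ states, and let $m\ge2$ and $0<\epsilon\le1$. There is an LMP $\mathcal N$ with at most*
$$\left(\frac{1800\,n\,2^n\ln^2(em)}{\epsilon}\right)^{n-1}$$
*states such that $f_{\mathcal M}(w)^m\le f_{\mathcal N}(w)\le f_{\mathcal M}(w)^m+\epsilon$ for every word $w$.*

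### 3.1 Rounding of Distributions

Put $\Lambda=\ln(em)$ and $\delta=\epsilon/(600n\Lambda)$. Define *marks* $0=\theta_0<\dots<\theta_K=1$ by
$$\theta_k=\min\Bigl\{1,\frac{(1+\delta)^k-1}{m}\Bigr\},\qquad K=\Bigl\lceil\frac{\ln(m+1)}{\ln(1+\delta)}\Bigr\rceil .$$
Then $K+1\le3\Lambda/\delta$, and the gaps satisfy
$$l_k:=\theta_k-\theta_{k-1}\le\delta(\theta_{k-1}+1/m).\tag{1}$$
For $s\in[0,1]$, let $s^-$ be the largest mark that is at most $s$, and $s^+$ the smallest mark that is at least $s$.

**Definition 3.2.** The *cell* of $x\in Dist(S)$ is the polytope
$$C(x)=\{v\in\mathbb R^S:\ x(I)^-\le v(I)\le x(I)^+\text{ for all }I\subseteq S\}.$$
The *grid* $G$ is the set of vertices of all cells. Since $x\in C(x)\subseteq Dist(S)$, we can fix a distribution $\mathrm{rd}(x)$ on the vertices of $C(x)$ with mean $x$.

Each vertex is determined by $v(S)=1$ and $n-1$ further equations of the form $v(I)=\theta_k$. Hence
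$$|G|\le\bigl(2^n(K+1)\bigr)^{n-1}\le\bigl(1800\,n\,2^n\Lambda^2/\epsilon\bigr)^{n-1}.\tag{2}$$

The next example explains why we constrain every subset.

**Example 3.3.** Suppose that a long word only moves mass back and forth inside a set $I$ of states. The true mass of $I$ never changes. A rounding rule that controls only single coordinates may let this mass perform a random walk. Under Def. 3.2 it stays between the same two marks throughout the word.

**Definition 3.4.** The LMP $\mathcal N$ has state set $G$ and initial distribution $\mathrm{rd}(\pi)$. For a state $x$ and an action $a$, put $\sigma=xP_a\mathbf 1$. The successor subdistribution is
$$\sigma^m\cdot\mathrm{rd}(xP_a/\sigma),$$
or zero if $\sigma=0$.

Without rounding, this process would perform $w$ with probability exactly $f_{\mathcal M}(w)^m$.

### 3.2 A Potential for the Error

Let $\psi(u)=u\ln(e/u)$, with $\psi(0)=0$. This function is concave on $[0,\infty)$ and increasing on $[0,1]$.

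**Definition 3.5.** For a random variable $Z\in[0,1]$, let $q_Z$ be the non-increasing function on $[0,1)$ that has the law of $Z$ under Lebesgue measure. Define
$$B_k(Z)=\int_{\theta_{k-1}}^{\theta_k}q_Z(s)\,\mathrm ds,\qquad H(Z)=\sum_{k=1}^Kl_k\,\psi\bigl(B_k(Z)/l_k\bigr).$$
For $x\in Dist(S)$ and $z\in[0,1]^S$, we write $B_k(x,z)$ and $H(x,z)$ when $Z=z_i$ with $i$ drawn from $x$.

In our application, $z_i$ is the probability that one copy, started in state $i$, blocks on the rest of the word. First, an exact transition cannot increase $H$.

**Lemma 3.6.** *Let $x\in Dist(S)$, and let $P$ be substochastic with $\sigma=xP\mathbf 1>0$. Let $z'\in[0,1]^S$ and $z=\mathbf 1-P(\mathbf 1-z')$. Then $H(xP/\sigma,z')\le H(x,z)$.*

Second, rounding decreases $H$ by enough to pay for the error it causes. Put
$$\Gamma(u)=\frac{u}{u+\Lambda/m},\qquad V(x,z)=(1-xz)^m+\epsilon\,\Gamma(H(x,z)).$$

**Lemma 3.7.** *Let $x\in Dist(S)$ and $z\in[0,1]^S$. If $X$ has distribution $\mathrm{rd}(x)$, then $\mathbb E\,V(X,z)\le V(x,z)$.*

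The proofs are in Appendices A and B. The theorem follows by induction on the word.

*Proof of Theorem 3.1.* Let $z_w=\mathbf 1-P_w\mathbf 1$. For $x\in Dist(S)$, let $g(x,w)$ be the probability that $\mathcal N$ performs $w$ from $\mathrm{rd}(x)$. We claim that
$$(1-xz_w)^m\le g(x,w)\le V(x,z_w).\tag{3}$$
For the empty word, all three quantities equal $1$.

Assume (3) for $w$ and all $x$. Let $X$ have distribution $\mathrm{rd}(x)$, and put $\sigma=XP_a\mathbf 1$ and $X'=XP_a/\sigma$. Reading terms with $\sigma=0$ as zero, we have
$$g(x,aw)=\mathbb E[\sigma^mg(X',w)],\qquad\sigma^m(1-X'z_w)^m=(1-Xz_{aw})^m.$$
The lower bound for $aw$ follows from the induction hypothesis and Jensen's inequality. The induction hypothesis, Lemma 3.6 and $\sigma\le1$ give $g(x,aw)\le\mathbb E\,V(X,z_{aw})$. By Lemma 3.7 this is at most $V(x,z_{aw})$.

Now take $x=\pi$ in (3), and use $\Gamma\le1$ and (2). ∎

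Systems with several kinds of components can be handled by composition.

**Corollary 3.8.** *Fix $0<\epsilon\le1$ and LMPs $\mathcal M_1,\dots,\mathcal M_r$ with $n_1,\dots,n_r\ge2$ states. For $m_1,\dots,m_r\ge2$,*
$$\mathrm{size}_\epsilon(\mathcal M_1^{m_1}\parallel\dots\parallel\mathcal M_r^{m_r})=O\Bigl(\prod_{j=1}^r(\log m_j)^{2n_j-2}\Bigr).$$

*Proof.* Apply Theorem 3.1 to each factor with error $\epsilon/r$, and compose the results. For numbers in $[0,1]$, we have $|\prod_j f_j-\prod_j g_j|\le\sum_j|f_j-g_j|$. ∎

## 4 Lower Bound

In this section we show that the dependence on $m$ in Theorem 3.1 is optimal. No structure is assumed of the approximating LMP.

**Theorem 4.1.** *For every $n\ge2$ and $0<\epsilon<1/2$ there is $c>0$ such that, for all sufficiently large $m$,*
$$\mathrm{size}_\epsilon(\mathcal U_n^m)\ge c\,(\ln m)^{2n-2}.$$
*This remains true if $\mathcal U_n$ is restricted to the $2n-1$ actions $a_i,c_i,b$ with $p=1/L$, where $L$ is the power of two satisfying $L\le\ln m<2L$.*

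Example 1.1 suggests why the logarithm is squared. For small $p$, the probability of $a^kb$ rises from near $0$ to near $1$ around $k=(\ln m)/p$, in a window of width $O(1/p)$. An approximation thus needs a clock of relative precision $1/\ln m$. Aldous and Shepp [2] showed that the absorption time of a continuous-time chain with $N$ transient states has relative standard deviation at least $N^{-1/2}$. This is only a guide. The proof has to handle $n-1$ clocks that share their states, and errors close to $1/2$.

### 4.1 A Random Word

Fix $n$ and $\epsilon$, and put
$$d=n-1,\qquad\gamma=(1-2\epsilon)/10,\qquad J=\lceil d/\gamma^2\rceil.$$
Let $R$ be a positive integer, to be chosen in terms of $n$ and $\epsilon$. Throughout, $m$ is sufficiently large in terms of $n$, $\epsilon$ and $R$. With $p$ as in the theorem, define $\eta$ and $T$ by
$$e^{-\eta}=1-p,\qquad m\,d^{-J}e^{-\eta T}=1.$$
Then $1/\ln m\le\eta\le4/\ln m\le1$ and $\eta T\ge\frac12\ln m$. Consequently,
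$$T\ge(\ln m)^2/8,\qquad1/\eta\le\sqrt{2T}.\tag{4}$$

Let $A=\lfloor T/(4J)\rfloor$, and let $r$ be the largest integer with $2R\,8^r\le T/(4J)$. Thus
$$T\,8^{-r}<64JR.\tag{5}$$
We define lists of integers recursively. The list $\Sigma_0$ has the single entry $R$. The list $\Sigma_h$ consists of the entry $R4^h$ followed by eight copies of $\Sigma_{h-1}$. Its entries sum to $R(2\cdot8^h-4^h)$. The *schedule* $(\rho_1,\dots,\rho_N)$ consists of $A$ followed by $\Sigma_r$, so its sum is at most $T/(2J)$.

**Definition 4.2.** Let $U_\rho$ be the uniform distribution on $\{0,\dots,\rho-1\}^d$. A *phase* is a random word
$$a^{u_1}\cdots a^{u_N}c_i,$$
where each vector $u_k$ has distribution $U_{\rho_k}$, the index $i$ is uniform on $\{1,\dots,d\}$, and all these choices are independent. Its *age* is the $i$-th coordinate of $u_1+\dots+u_N$. Let $W$ be the concatenation of $J$ independent phases, and let $\tau\le T/2$ be the sum of their ages.

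After $W$, one copy of $\mathcal U_n$ is outside state $0$ with probability $d^{-J}e^{-\eta\tau}$. For integers $0\le y\le T$, put
$$v_y=(a_1\cdots a_d)^yb,\qquad s_y=\eta(\tau+y-T).$$
Writing $F=f_{\mathcal U_n^m}$, we have $F(Wv_y)=(1-e^{-s_y}/m)^m$. Hence
$$1-F(Wv_y)\le\min\{1,e^{-s_y}\},\qquad F(Wv_y)\le\exp(-e^{-s_y}).\tag{6}$$

### 4.2 From Blocking Probabilities to Counters

Let $\mathcal N$ be any LMP with $|f_{\mathcal N}(w)-F(w)|\le\epsilon$ for all words over the actions $a_i,c_i,b$. Let $Q$ be its state set. We write $g_\nu(w)$ for the probability that it performs $w$ from a distribution or state $\nu$. We represent blocking by an extra absorbing state $\bot$, with $g_\bot=0$.

The additive guarantee says little about a single small blocking probability. However, $b$ resets $\mathcal U_n$, so experiments can be repeated. This gives a multiplicative guarantee on average.

**Lemma 4.3.** *Let $\lambda\ge0$ be a finitely supported weight function on words ending in $b$, with $\sum_w\lambda(w)(1-F(w))>0$. There is $\nu\in Dist(Q)$ such that:*

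1. $\sum_w\lambda(w)(1-g_\nu(w))\le\frac2\gamma\sum_w\lambda(w)(1-F(w))$;
2. *$1-g_\nu(w)\ge8\gamma$ for every word $w$ with $F(w)\le\gamma$.*

From this we show that, during some phase, the state of $\mathcal N$ tracks all $d$ coordinates of $u_1+\dots+u_k$ on an event of constant probability.

**Lemma 4.4.** *There is a constant $C$, depending only on $n$ and $\epsilon$, for which the following objects exist: a filtration $(\mathcal F_k)_{k=0}^N$, decreasing events $E_k\in\mathcal F_k$, adapted random vectors $u_k,Y_k\in\mathbb Z^d$, and numbers $1\ge\varphi_0\ge\dots\ge\varphi_N\ge0$. They satisfy:*

1. *for $1\le k\le N$, the vector $u_k$ has distribution $U_{\rho_k}$ and is independent of $\mathcal F_{k-1}$;*
2. *$\mathbb P(E_N)\ge2\gamma$, and each $Y_k$ takes at most $|Q|+1$ values;*
3. *for $0\le k<l\le N$,*
$$\mathbb E\bigl[\mathbb I_{E_l}\,\|Y_l-Y_k-(u_{k+1}+\dots+u_l)\|_1\bigr]\le d+C\sqrt{T(\varphi_k-\varphi_l)}.$$

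The first increment spreads the tracked vector over a cube of side $A$. We then descend through the schedule, always entering the sublist on which $\varphi$ drops least. This shows that, for some $k$, a constant part of the law of $Y_k$ is still spread out at the constant scale $R$. That requires $\Omega((A/R)^d)$ values. Appendices C–E prove the two lemmas and Theorem 4.1.

One more state removes the dependence of the actions on $m$.

**Corollary 4.5.** *For every $n\ge2$ there is an LMP $\mathcal M$ with $n+1$ states and $3n-1$ actions such that $\mathrm{size}_\epsilon(\mathcal M^m)=\Omega((\log m)^{2n-2})$ for each fixed $0<\epsilon<1/2$.*

*Proof.* Add a state $\star$ to $0,\dots,d$, and keep $\pi$. Keep the actions $c_i$ and $b$, and let them fix $\star$. Add actions $o_i$, which moves $i$ to $\star$; $h_i$, which moves $\star$ to $i$ with probability $1/2$; and $o$, which moves $\star$ to $0$. These actions change nothing else.

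On the states $0,\dots,d$, the word $o_ih_i^ko$ acts as $a_i$ with $p=2^{-k}$. Given an approximation of $\mathcal M^m$, define its matrix for $a_i$ to be its matrix for this word, with $2^k=L$. Theorem 4.1 applies to the resulting LMP, which has the same states. ∎

## 5 Comparison with the State-based Metric

We recall the metric of Desharnais, Gupta, Jagadeesan and Panangaden [7] with discounting factor $1$, applied to initial distributions.

**Definition 5.1.** *Expressions* are given by
$$\phi::=\mathbf 1\mid\mathbf 1-\phi\mid\min(\phi_1,\phi_2)\mid\max(\phi-q,0)\mid\langle a\rangle\phi,$$
where $q\in\mathbb Q\cap[0,1]$. In an LMP, an expression denotes a function from states to $[0,1]$. Here $\langle a\rangle\phi=P_a\phi$, and the other operations act pointwise. Put
$$D_{\mathrm s}(\mathcal M,\mathcal N)=\sup_\phi|\pi_{\mathcal M}\phi-\pi_{\mathcal N}\phi|.$$

Expressions have equal values on a state of $\mathcal M^m$ and on its count vector. So the counting LMP is at distance $0$ in this metric too. Unlike words, expressions can react to the current state, and this lets them count exactly.

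**Theorem 5.2.** *Let $n\ge3$, $m\ge1$ and $0\le\epsilon<1/2$. The least number of states of an LMP $\mathcal N$ with $D_{\mathrm s}(\mathcal U_n^m,\mathcal N)\le\epsilon$ is $\binom{m+n-1}{n-1}$.*

The proof is in Appendix F. For example, at any fixed error in $(0,1/2)$, the LMP $\mathcal U_3^m$ needs $\Theta(\log^4m)$ states for $D$, and $(m+1)(m+2)/2$ states for $D_{\mathrm s}$.

## 6 Conclusion

For fixed $n\ge2$ and $0<\epsilon<1/2$, the worst-case size of $m$ copies of an $n$-state LMP, up to distribution-based $\epsilon$-bisimilarity, is $\Theta((\log m)^{2n-2})$. The saving over the counting LMP disappears at error $0$. For $n\ge3$, it also disappears in the state-based metric.

Two questions remain open. First, we have not determined the optimal dependence on $\epsilon$, or the optimal constant as a function of $n$. Second, for a single $n$-state LMP with finitely many actions, fixed independently of $m$, our results only place the worst exponent between $2n-4$ and $2n-2$.

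## References

1. Aden-Ali, I., Han, Y., Nelson, J., Yu, H.: On the amortized complexity of approximate counting. arXiv:2211.03917 (2022)
2. Aldous, D., Shepp, L.: The least variable phase type distribution is Erlang. Stochastic Models 3(3), 467–473 (1987)
3. Bacci, G., Bacci, G., Larsen, K.G., Mardare, R.: On the metric-based approximate minimization of Markov chains. arXiv:1806.00528 (2018)
4. Bäuerle, N., Höfer, S.: Continuous-time mean field Markov decision models. arXiv:2307.01575 (2023)
5. Bertrand, N., Dewaskar, M., Genest, B., Gimbert, H., Godbole, A.A.: Controlling a population. Logical Methods in Computer Science 15(3) (2019)
6. Colcombet, T., Fijalkow, N., Ohlmann, P.: Controlling a random population. arXiv:1911.01195; conference version in FoSSaCS (2020)
7. Desharnais, J., Gupta, V., Jagadeesan, R., Panangaden, P.: Metrics for labelled Markov processes. Theoretical Computer Science 318(3), 323–354 (2004)
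8. Feng, Y., Zhang, L.: When equivalence and bisimulation join forces in probabilistic automata. In: FM (2014). arXiv:1311.3396
9. Gandhi, R., Khuller, S., Parthasarathy, S., Srinivasan, A.: Dependent rounding and its applications to approximation algorithms. Journal of the ACM 53(3), 324–360 (2006)
10. Gimbert, H., Oualhadj, Y.: Probabilistic automata on finite words: decidable and undecidable problems. In: ICALP (2010)
11. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities. Cambridge University Press (1934)
12. Kiefer, S., Tang, Q.: Approximate bisimulation minimisation. arXiv:2110.00326 (2021)
13. Kwiatkowska, M., Norman, G., Parker, D.: Symmetry reduction for probabilistic model checking. In: CAV (2006)
14. Lovejoy, W.S.: Computationally feasible bounds for partially observed Markov decision processes. Operations Research 39(1), 162–175 (1991)
15. Morris, R.: Counting large numbers of events in small registers. Communications of the ACM 21(10), 840–842 (1978)
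16. Nelson, J., Yu, H.: Optimal bounds for approximate counting. arXiv:2010.02116 (2020)
17. Wang, D.: Multi-dimensional approximate counting. arXiv:2411.03071 (2024)
18. Yang, P., Jansen, D.N., Zhang, L.: Distribution-based bisimulation for labelled Markov processes. arXiv:1706.10049 (2017)

## A Proof of Lemma 3.6

Draw $i$ from $x$, put $Z=z_i$, and make one $P$-transition from $i$. Put $Z''=1$ if the transition blocks, and $Z''=z'_j$ if it leads to $j$. Then $\mathbb E[Z''\mid i]=Z$.

Let $Z'=z'_j$ with $j$ drawn from $xP/\sigma$. The law of $Z''$ is a mixture of the law of $Z'$ and the point mass at $1$. Hence $q_{Z'}\le q_{Z''}$ almost everywhere. Since $\psi$ is increasing on $[0,1]$, we get $H(Z')\le H(Z'')$.

It remains to prove $H(Z'')\le H(Z)$, for which we use the classical majorisation argument [11]. Every $[0,1]$-valued random variable $Y$ satisfies
$$\int_0^sq_Y=\min_{0\le c\le1}\bigl\{sc+\mathbb E(Y-c)_+\bigr\}.$$
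By conditional Jensen, $\mathbb E(Z''-c)_+\ge\mathbb E(Z-c)_+$. The numbers $e_k=\int_0^{\theta_k}(q_{Z''}-q_Z)$ are therefore non-negative, and $e_0=e_K=0$.

Put $y_k=B_k(Z)/l_k$ and $y''_k=B_k(Z'')/l_k$. For $\alpha>0$, the numbers $c_k=\psi'(y_k+\alpha)$ are non-decreasing in $k$, because the $y_k$ are non-increasing. Concavity and summation by parts give
$$\sum_{k=1}^Kl_k\bigl(\psi(y''_k+\alpha)-\psi(y_k+\alpha)\bigr)\le\sum_{k=1}^Kc_k(e_k-e_{k-1})=\sum_{k=1}^{K-1}(c_k-c_{k+1})e_k\le0.$$
Let $\alpha\to0$. ∎

## B Proof of Lemma 3.7

Number the states so that $z_1\ge\dots\ge z_n$. Put $z_{n+1}=0$, $s_j(v)=v_1+\dots+v_j$ and $t=m\,xz$. For $v\in Dist(S)$ we have
$$B_k(v,z)=\sum_{j=1}^n(z_j-z_{j+1})\,\bigl|[0,s_j(v)]\cap[\theta_{k-1},\theta_k]\bigr|,$$
where $|\cdot|$ denotes length. Also,
$$vz=\sum_kB_k(v,z)=\sum_j(z_j-z_{j+1})s_j(v).$$

On $C(x)$, each $s_j$ is constant or stays in one interval between consecutive marks. So every $B_k(\cdot,z)$ is affine on $C(x)$, and at most $n$ of these functions are non-constant. By affinity and the Cauchy–Schwarz inequality,
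$$\mathbb E\,B_k(X,z)=B_k(x,z),\qquad\operatorname{Var}(Xz)\le n\sum_k\operatorname{Var}B_k(X,z).\tag{7}$$

Let $v\in C(x)$. By (1), $|s_j(v)-s_j(x)|\le\delta(s_j(x)+1/m)$, so $|vz-xz|\le\delta(1+t)/m$. Since $\delta\le1/2$, it follows that
$$m\,vz\ge\frac{t-1}2,\qquad vz+\frac1m\le\frac{3(1+t)}{2m}.\tag{8}$$
The average $y_k=B_k(v,z)/l_k$ satisfies $y_k\le1$. It also satisfies $\theta_{k-1}y_k\le vz$, because the quantile function is non-increasing. Using (1) and (8), we obtain
$$B_k(v,z)\le\delta\Bigl(vz+\frac1m\Bigr)\le B^*:=\frac{3\delta(1+t)}{2m}.$$

The function $B\mapsto l_k\psi(B/l_k)$ has second derivative $-1/B$. Adding $B^2/(2B^*)$ therefore leaves it concave on $[0,B^*]$. Jensen's inequality and (7) give
$$\Delta:=H(x,z)-\mathbb E\,H(X,z)\ge\frac{\sum_k\operatorname{Var}B_k(X,z)}{2B^*}\ge\frac{m\operatorname{Var}(Xz)}{3n\delta(1+t)}.\tag{9}$$

On $[0,1]$, the second derivative of $(1-u)^m$ is at most $m^2e^{2-mu}$. By (8), it is at most $m^2e^{(5-t)/2}$ on the interval $\{vz:v\in C(x)\}$. Since $\mathbb E\,Xz=xz$, Taylor's theorem and (9) give
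$$\mathbb E(1-Xz)^m-(1-xz)^m\le\tfrac32\,n\delta m(1+t)e^{(5-t)/2}\Delta.\tag{10}$$

Next, Jensen's inequality gives $H(x,z)\le\psi(t/m)$. Since $\psi$ is increasing and concave on $[0,1]$ with $\psi(0)=0$,
$$\psi(t/m)\le\max\{1,t\}\,\psi(1/m)\le(1+t)\Lambda/m.$$
As $\Gamma$ is concave, it follows that
$$\Gamma(H(x,z))-\mathbb E\,\Gamma(H(X,z))\ge\Gamma'(H(x,z))\,\Delta\ge\frac{m\Delta}{\Lambda(2+t)^2}.\tag{11}$$

The function $\frac32(2+t)^3e^{(5-t)/2}$ attains its maximum on $[0,\infty)$ at $t=4$, with value $324\sqrt e<600$. Hence the right side of (10) is at most $600n\delta\Lambda=\epsilon$ times the right side of (11). This proves the lemma. ∎

## C Proof of Lemma 4.3

By scaling, we may assume that $\lambda$ is a distribution. Let $w_1,w_2,\dots$ be independent samples from it. Put
$$h=\mathbb E(1-F(w_1))>0,\qquad G_k=\mathbb E\,f_{\mathcal N}(w_1\cdots w_k).$$
The sequence $(G_k)$ is non-increasing and lies in $[0,1]$. There are more than $\gamma/h$ integers $k$ with $0\le k\le\gamma/h$. We fix one for which $G_k-G_{k+1}\le h/\gamma$.

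If $w$ ends in $b$, then $F(ww')=F(w)F(w')$ for all $w'$. Hence
$$G_k\ge(1-h)^k-\epsilon\ge1-\gamma-\epsilon\ge1/2.$$
Let $\nu$ be the expected subdistribution of $\mathcal N$ after $w_1\cdots w_k$, divided by its mass $G_k$. Then
$$\sum_w\lambda(w)(1-g_\nu(w))=\frac{G_k-G_{k+1}}{G_k}\le\frac{2h}\gamma .$$
If $F(w)\le\gamma$, then $G_kg_\nu(w)=\mathbb E\,f_{\mathcal N}(w_1\cdots w_kw)\le\gamma+\epsilon$. Therefore
$$1-g_\nu(w)\ge G_k(1-g_\nu(w))\ge1-2\epsilon-2\gamma=8\gamma.\qquad∎$$

## D Proof of Lemma 4.4

*Step 1: a random variable that measures the age.* Give the word $wv_y$ the weight
$$\lambda(wv_y)=\mathbb E\bigl[\mathbb I_{\{W=w\}}\,\eta\,e^{s_y/2}\bigr],$$
where $w$ ranges over the values of $W$ and $0\le y\le T$. By (6) and $\eta\le1$,
$$0<\sum_w\lambda(w)(1-F(w))\le\mathbb E\sum_y\eta\,e^{-|s_y|/2}\le\frac{2\eta}{1-e^{-\eta/2}}\le6.$$
Take $\nu$ from Lemma 4.3. Run $\mathcal N$ from $\nu$ on $W$, and let $X\in Q\cup\{\bot\}$ be the final state. Define
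$$Z=\eta\sum_{0\le y\le T}e^{s_y/2}\,(1-g_X(v_y)).$$
Then $Z=e^{\eta\tau/2}\xi(X)$ for a deterministic function $\xi\ge0$. Part 1 of Lemma 4.3 gives $\mathbb EZ\le12/\gamma$.

Put $\kappa=\ln\ln(1/\gamma)>0$, and consider the integers $y$ with $-\kappa-2\le\eta(\tau+y-T)\le-\kappa$. There are at least $1/\eta$ of them. They all lie in $[0,T]$ for large $m$, since $\tau\le T/2$ and $\eta T\to\infty$. By (6), they satisfy $F(Wv_y)\le\gamma$.

Let $\bar B\in[0,1]$ be the average of $1-g_X(v_y)$ over these $y$. Conditioning on $W$ and using part 2 of Lemma 4.3, we get $\mathbb E\bar B\ge8\gamma$. Hence $\mathbb P(\bar B\ge4\gamma)\ge4\gamma$. Moreover, $Z\ge e^{-1-\kappa/2}\bar B$. With $\zeta=4\gamma e^{-1-\kappa/2}$, we have shown
$$\mathbb EZ\le12/\gamma,\qquad\mathbb P(Z\ge\zeta)\ge4\gamma.\tag{12}$$

*Step 2: choice of a phase.* Let $i_j$ be the index chosen at the end of phase $j$. Let $\mathcal F^j_k$ contain all choices and states up to the end of the $k$-th factor $a^{u_k}$ of phase $j$. For $k=0$, this means up to the start of that phase. The index $i_j$ is uniform and independent of $\mathcal F^j_N$. Define
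$$p^j_{i,k}=d\cdot\mathbb P(Z\ge\zeta,\ i_j=i\mid\mathcal F^j_k),\qquad\bar p^{\,j}=\mathbb P(Z\ge\zeta\mid\mathcal F^j_N).$$
Thus $p^j_{i,k}$ is the probability of $Z\ge\zeta$ given $\mathcal F^j_k$ and $i_j=i$. It is a $[0,1]$-valued martingale in $k$.

Reveal all choices and states in chronological order, and consider the conditional probability of $Z\ge\zeta$. This is a martingale in $[0,1]$. Its increment when $i_j$ is revealed is $p^j_{i_j,N}-\bar p^{\,j}$. By orthogonality of increments,
$$\sum_{j=1}^J\frac1d\,\mathbb E\sum_{i=1}^d(p^j_{i,N}-\bar p^{\,j})^2\le1.$$
So for some $j$ we have $\mathbb E\max_i|p^j_{i,N}-\bar p^{\,j}|\le\sqrt{d/J}\le\gamma$. Fix this $j$, omit it from superscripts, and let $u_1,\dots,u_N$ be the vectors of this phase. Part 1 of the lemma holds. By (12), we also have $\mathbb E\min_ip_{i,N}\ge3\gamma$.

Let $E_k$ be the event that $p_{i,l}\ge\gamma$ for all $i$ and all $l\le k$. The process $\min_ip_{i,k}$ is a supermartingale. Conditioning at the first time it is below $\gamma$ gives
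$$\mathbb E\bigl[\mathbb I_{E_N^{\,c}}\min_ip_{i,N}\bigr]\le\gamma.$$
Hence $\mathbb P(E_N)\ge2\gamma$.

*Step 3: definition of the counters.* Put
$$Z_{i,k}=d\cdot\mathbb E[Z\,\mathbb I_{\{i_j=i\}}\mid\mathcal F_k].$$
These are non-negative martingales, and $Z_{i,k}\ge\zeta p_{i,k}\ge\gamma\zeta$ on $E_k$.

Let $X_k$ be the state of $\mathcal N$ after the $k$-th factor of phase $j$. Let $t_{i,k}$ be the total age of the earlier phases plus the $i$-th coordinate of $u_1+\dots+u_k$. Given $i_j=i$, the difference $\tau-t_{i,k}$ depends only on later choices in $W$, and these are independent of $\mathcal F_k$. Since $Z=e^{\eta\tau/2}\xi(X)$, the Markov property yields deterministic functions $\xi_{i,k}\ge0$ with
$$Z_{i,k}=e^{\eta t_{i,k}/2}\,\xi_{i,k}(X_k).$$

Let the $i$-th coordinate of $Y_k$ be $\lfloor-\frac2\eta\ln\xi_{i,k}(X_k)\rfloor$, or $0$ if $\xi_{i,k}(X_k)=0$. Then $Y_k$ is a function of $X_k$, which completes part 2. For $k<l$, on $E_l$ we have
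$$\|Y_l-Y_k-(u_{k+1}+\dots+u_l)\|_1\le d+\frac2\eta\sum_{i=1}^d\Bigl|\ln\frac{Z_{i,l}}{Z_{i,k}}\Bigr|.\tag{13}$$

*Step 4: the error of the counters.* Put
$$C_0=d\sqrt{12/\gamma},\qquad\varphi_k=\frac1{C_0}\sum_i\mathbb E\sqrt{Z_{i,k}}.$$
By Jensen's inequality, $\varphi_k$ is non-increasing. Since $\sum_i\mathbb EZ_{i,0}=d\,\mathbb EZ$, the Cauchy–Schwarz inequality and (12) give $\varphi_0\le1$.

Write $\alpha=\sqrt{Z_{i,k}}$ and $\beta=\sqrt{Z_{i,l}}$. We have $\mathbb E[\beta^2\mid\mathcal F_k]=\alpha^2$. In particular, $\beta=0$ almost surely on $\{\alpha=0\}$. Expanding the square gives
$$\mathbb E\Bigl[\mathbb I_{\{\alpha>0\}}\frac{(\beta-\alpha)^2}{\alpha}\Bigr]=2\,\mathbb E(\alpha-\beta).$$
For positive numbers, $|\ln(\beta/\alpha)|\le|\beta-\alpha|/\sqrt{\alpha\beta}$. This is the inequality $|s|\le2|\sinh(s/2)|$ with $s=\ln(\beta/\alpha)$. On $E_l$ we have $\alpha,\beta\ge\sqrt{\gamma\zeta}$. Therefore
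$$\sum_i\mathbb E\Bigl[\mathbb I_{E_l}\ln^2\frac{Z_{i,l}}{Z_{i,k}}\Bigr]\le\frac{8C_0}{\sqrt{\gamma\zeta}}(\varphi_k-\varphi_l).$$
Together with (13), (4) and the Cauchy–Schwarz inequality, this proves part 3 with $C=8\sqrt{dC_0}\,(\gamma\zeta)^{-1/4}$. This constant does not depend on $R$ or $m$. ∎

## E Proof of Theorem 4.1

For a subdistribution $\mu$ on $\mathbb Z^d$, define its *excess* by
$$\operatorname{ex}(\mu)=\sum_y\bigl(\mu(y)-A^{-d}\bigr)_+ .$$
The excess is monotone, convex and translation invariant. So convolution with a distribution cannot increase it. It also satisfies
$$\operatorname{ex}(\mu)\le\operatorname{ex}(\mu')+\sum_y(\mu(y)-\mu'(y))_+ .\tag{14}$$

Take the objects of Lemma 4.4. For $0\le k<N$, put
$$\mu_k(y)=\mathbb P(E_k,\ Y_k=y),\qquad e_k=\operatorname{ex}(\mu_k*U_{\rho_{k+1}}).$$
Since $\rho_1=A$, we have $e_0=0$. We claim that, for $k<l<N$,
$$e_l\le e_k+\frac{d+C\sqrt{T(\varphi_k-\varphi_l)}}{\rho_{l+1}}.\tag{15}$$

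Let $\tilde Y=Y_k+u_{k+1}+\dots+u_l$ and $\tilde\mu(y)=\mathbb P(E_l,\ \tilde Y=y)$. By $E_l\subseteq E_k$ and part 1 of Lemma 4.4,
$$\tilde\mu\le\mu_k*U_{\rho_{k+1}}*\dots*U_{\rho_l}.$$
Hence $\operatorname{ex}(\tilde\mu*U_{\rho_{l+1}})\le e_k$. Two translates of $U_\rho$, by $v$ and $v'$, have total variation distance at most $\|v-v'\|_1/\rho$. Thus, for $\rho=\rho_{l+1}$,
$$\sum_y\bigl((\mu_l*U_\rho)(y)-(\tilde\mu*U_\rho)(y)\bigr)_+\le\frac{\mathbb E[\mathbb I_{E_l}\|Y_l-\tilde Y\|_1]}{\rho}.$$
Now (15) follows from (14) and part 3 of Lemma 4.4.

Define the *cost* of a sublist of the schedule occupying positions $k+1,\dots,l$ to be $\varphi_k-\varphi_l$. The list $\Sigma_r$ has cost at most $1$. Inside any copy of $\Sigma_h$ with $h\ge1$, one of the eight copies of $\Sigma_{h-1}$ has at most one eighth of its cost. We can therefore choose nested copies of $\Sigma_r,\dots,\Sigma_0$ such that the copy of $\Sigma_h$ has cost at most $8^{h-r}$.

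Let the chosen copy of $\Sigma_h$ start at position $k_h+1$, and put $k_{r+1}=0$. For $0\le h\le r$ we have
$$k_{h+1}<k_h<N,\qquad\rho_{k_h+1}=R4^h,\qquad\varphi_{k_{h+1}}-\varphi_{k_h}\le8^{h+1-r}.$$
Applying (15) repeatedly and using (5), we get
$$e_{k_0}\le\sum_{h=0}^r\frac{d+C\sqrt{512\,JR\,8^h}}{R\,4^h}\le\frac{C'}{\sqrt R}.$$
Here $C'$ depends only on $n$ and $\epsilon$, because $\sqrt8<4$. We choose $R\ge(C'/\gamma)^2$, so that $e_{k_0}\le\gamma$.

The subdistribution $\mu_{k_0}*U_R$ has mass at least $2\gamma$ and excess at most $\gamma$. Its support has at most $(|Q|+1)R^d$ points. Therefore
$$2\gamma\le\gamma+(|Q|+1)R^dA^{-d},$$
that is, $|Q|\ge\gamma(A/R)^d-1$. By (4), $A\ge\lfloor(\ln m)^2/(32J)\rfloor$. Since $d=n-1$, the theorem follows. ∎

## F Proof of Theorem 5.2

The counting LMP gives the upper bound. For the lower bound, call a function on the states of $\mathcal U_n^m$ *definable* if it is a uniform limit of values of expressions. Definable functions are closed under uniform limits and under the operations of Def. 5.1, and hence under $\max$.

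For a function or expression $\phi$ and an action $a$, put
$$\Diamond_a^0\phi=\phi,\qquad\Diamond_a^{j+1}\phi=\max\bigl(\phi,\langle a\rangle\Diamond_a^j\phi\bigr).$$
If $\phi$ is a definable indicator function, then $\Diamond_a\phi=\lim_j\Diamond_a^j\phi$ is definable. It is the probability of reaching $\{\phi=1\}$ by repeating $a$.

Let $x_i$ denote the number of copies in state $i$. We use the following actions:

- $\mathsf{test}$ blocks in states $1$ and $2$, and fixes the other states;
- $\mathsf{keep}_i$ moves state $i$ to $1$, and every other state to $0$;
- $\mathsf{split}$ moves states $1$ and $2$ to the uniform distribution on $\{1,2\}$, and fixes the other states;
- $\mathsf{mix}$ moves every state to the uniform distribution on all states.

We show by induction that the indicator $\chi_j$ of $x_1+x_2\ge j$ is definable. We have $\chi_0=\mathbf 1$ and $\chi_1=\mathbf 1-\langle\mathsf{test}\rangle\mathbf 1$. The function $\langle\mathsf{keep}_i\rangle\chi_j$ is the indicator of $x_i\ge j$. Repeating $\mathsf{split}$ preserves $x_1+x_2$ and almost surely visits every division of these copies between states $1$ and $2$. Hence
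$$\chi_{j+1}=\Diamond_{\mathsf{split}}\min\bigl(\langle\mathsf{keep}_1\rangle\chi_j,\ \langle\mathsf{keep}_2\rangle\chi_1\bigr).$$
It follows that the indicator of every count vector is definable.

Choose $0<\beta<1/2-\epsilon$. For each count vector $\alpha$, choose an expression $\phi_\alpha$ within $\beta$ of its indicator, and put
$$\hat\phi_\alpha=\min\Bigl(\phi_\alpha,\ \min_{\alpha'\ne\alpha}(\mathbf 1-\phi_{\alpha'})\Bigr).$$
In $\mathcal U_n^m$, this expression is at least $1-\beta$ on states with count vector $\alpha$. In any LMP, at most one of the expressions $\hat\phi_\alpha$ exceeds $1/2$ at a given state.

Repeating $\mathsf{mix}$ almost surely visits every count vector. So the initial value of $\Diamond^j_{\mathsf{mix}}\hat\phi_\alpha$ in $\mathcal U_n^m$ has limit at least $1-\beta$ as $j\to\infty$. In an LMP $\mathcal N$, the same expression never exceeds the maximum of $\hat\phi_\alpha$ over the states of $\mathcal N$, by induction on $j$.

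If $D_{\mathrm s}(\mathcal U_n^m,\mathcal N)\le\epsilon$, then for every $\alpha$ some state of $\mathcal N$ therefore satisfies $\hat\phi_\alpha\ge1-\beta-\epsilon>1/2$. These $\binom{m+n-1}{n-1}$ states are distinct. ∎
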